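# Secret-Key Homomorphic Matrix Completion That Hides the Data from the Server, under a Planted Sparse Vector Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommendation and sensing systems often ask a server to fill in a low-rank matrix of sensitive data. Liu, Li and Wang proposed encrypting it into another low-rank matrix, so that ordinary completion works on the ciphertext. Their server, however, can project the mask away. We give a scheme of this kind that hides the data from every polynomial-size adversary, up to advantage $o(1)$, assuming that a block version of the planted sparse vector problem is hard. The nodes share a one-time secret key and upload anonymously, and the observed positions are random and unknown to the server.

First, we treat every $n\times n$ matrix with rank and coherence $n^{o(1)}$ whose nonzero singular values lie in a known range of ratio $\exp(n^{o(1)})$. For any small fixed $\gamma>0$, nuclear-norm minimization on the ciphertext gives exact recovery from $n^{19/10+\gamma}$ samples. Secondly, the exponent falls to $7/4+\gamma$ if entrywise products of singular vectors also span incoherent spaces, and to $3/2+\gamma$ if in addition the singular values are public. Thirdly, we support the assumption with a low-degree lower bound. Finally, we prove unconditionally, in exact arithmetic, that any entrywise scheme whose ciphertexts imitate Gaussian low-rank matrices needs $\Omega(n^{3/2})$ ciphertext entries.

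## 1 Introduction

An incoherent $n\times n$ matrix of rank $r$ can be recovered exactly from about $nr\log n$ random entries by minimizing the nuclear norm [2, 3, 4]. When the entries belong to individuals and the solver runs on a cloud server, the entries need protection. Jointly private algorithms [5, 6] add noise at a trusted server, and their guarantees are approximate. Fully homomorphic encryption [7] needs no trusted server, but replaces the numerical solver by a computation on encrypted circuits.

Liu, Li and Wang [1] proposed a third route, *homomorphic matrix completion*. The ciphertext is itself an incomplete low-rank matrix, the server completes it as usual, and the nodes decrypt exactly. The only price should be more samples. Their ciphertext is $M+KR$ with $K$ public. As they observe, a projection removes the mask. Their second round of encryption does not stop a server that holds the first-round ciphertext. More generally, additive masks of rank $o(n)$ cannot give useful differential privacy [8]. To our knowledge, no scheme of this form has been proved private against the server.

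Computational hardness offers a way forward. Over finite fields, secret subspaces and sparse noise already mask linear computations [9, 10, 11]. Nuclear-norm minimization, however, works over the reals, where the server also sees norms, angles and singular values. The natural hard problem there is to detect a sparse vector planted in a random subspace [12, 13, 14].

In this paper we reduce a block version of that problem to breaking a homomorphic scheme, **for worst-case incoherent plaintexts**. First, we construct the scheme and prove exact recovery from $n^{2-\Omega(1)}$ samples. Then we prove that, under the assumption, the ciphertext looks like a Gaussian low-rank matrix whose law does not depend on the data, apart from any singular values declared public. Finally, we prove that no entrywise scheme can have such ciphertexts of rank below about $\sqrt{2n}$. Our scheme attains the exponent $1/2$ when the singular values are public and products of singular vectors are incoherent. The trust model and the class of plaintexts are specified in Section 2.

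## 2 Private Homomorphic Matrix Completion Problem

### 2.1 Notations and Preliminaries

We write $\mathcal P_\Omega$ for restriction to the entries in $\Omega$, $\circ$ for the entrywise product, and $\mathrm{TV}$ for total variation distance. The *leverage scores* of a subspace are the diagonal entries of its orthogonal projector.

The plaintext $M\in\mathbb R^{n\times n}$ has rank $r$, and we write
$$M_{ij}=u_i^\top\Sigma v_j,\qquad \sum_i u_iu_i^\top=\sum_j v_jv_j^\top=nI_r,\qquad \Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_r).\tag{1}$$
Thus $\sigma$ lists the nonzero singular values of $M/n$. Throughout, we assume
$$\|u_i\|^2,\|v_j\|^2\le\mu r,\qquad 1/\kappa\le\sigma_c\le1,\qquad \mu,\ r,\ \log(2\kappa)\le n^{o(1)},\tag{2}$$
with $\kappa$ known. We call $M$ *square-incoherent* if, for $\mathcal S$ equal to its column space and to its row space, $\mathrm{span}\{x\circ y:x,y\in\mathcal S\}$ has leverage scores at most $\mu r^2/n$.

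We consider three settings, each with an exponent $\chi$.

| Setting | Plaintexts | $\chi$ |
|---|---|---|
| A | all $M$ satisfying (2) | $9/10$ |
| B | those that are also square-incoherent | $3/4$ |
| C | as in B, with $\sigma$ public | $1/2$ |

Let $G_w(\lambda)$ denote $\lambda KR^\top$, where $K,R\in\mathbb R^{N\times w}$ have independent standard Gaussian entries. We call $w$ its *width*. For a list $\sigma$, put $G_w(\sigma)=\sum_cG_w(\sigma_c)$ with independent terms. A *Gaussian low-rank matrix* is a sum of independent terms $G_w(\lambda)$ with $\lambda>0$, where the widths and weights may be random.

### 2.2 Problem Formulation

Node $j$ holds the entries of column $j$ that lie in $\Omega$. Each entry is in $\Omega$ independently with probability $p$. The nodes share a secret key, used once, and none of them colludes with the server. They upload columns of an incomplete $N\times N$ matrix $\overline M$ through an anonymous channel, one message per column. The server completes $\overline M$ and broadcasts it, and each node decrypts.

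The *homomorphism property* holds if every node recovers its column exactly. As in [1], correctness refers to exact arithmetic.

### 2.3 Notions of Privacy

Two distributions are *computationally indistinguishable*, written $\approx_c$, if every polynomial-size circuit family distinguishes them with advantage $o(1)$. Circuits read real numbers to polynomially many bits.

**Definition 1.** A scheme is *private* if some distribution $\mathrm{Sim}$, depending only on public parameters, satisfies $(\text{server's view})\approx_c\mathrm{Sim}$ for every sequence of admissible plaintexts.

The distinguisher may know $M$ completely, but it is not given the key or $\Omega$. In particular, it cannot tell any two admissible plaintexts apart.

**Definition 2** (Regular sparse vector problem). A sample consists of $B$ blocks, each of $d$ vectors in $\mathbb R^k$. Under $\mathbb Q$, all vectors are independent standard Gaussians. Under $\mathbb P$, draw a uniform unit vector $\theta$. In each block, independently draw a uniform *active* position $e^*\in[d]$ and $g\sim\mathcal N(0,1)$, and set
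$$Z_e=(I-\theta\theta^\top)g_e+\sqrt d\,g\,\mathbf 1\{e=e^*\}\,\theta,\qquad g_e\sim\mathcal N(0,I_k)\ \text{independent}.$$

**Assumption 1.** For every fixed $\eta>0$, if $2\le d\le B$ and $B^\eta\sqrt{Bd^3}\le k\le \mathrm{poly}(B)$, then $\mathbb P\approx_c\mathbb Q$.

Stack the vectors as rows of a matrix. Under $\mathbb P$, its column space contains a vector with one nonzero per block. In the usual model the nonzeros are placed independently, and the spectral and low-degree thresholds both lie at $k\approx\sqrt{Bd^3}$ [13, 14].

Placing one nonzero per block is our modification, by analogy with regular syndrome decoding [15]. We know no reduction from the usual model. The nonzeros are Gaussian because lattice reduction solves discrete versions [16]. As evidence for the assumption, we show that the same threshold governs low-degree tests [17].

**Proposition 1.** *If $d\ge2$ and $d^2D\le k/2$, every polynomial $f$ of degree at most $D$ satisfies*
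$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le\big(e^{6Bd^3D^2/k^2}-1\big)\mathrm{Var}_{\mathbb Q}f .$$

In the range of Assumption 1, the factor on the right is $o(1)$ for $D=B^{\eta/2}$. The proof is in Appx. A.

## 3 Secret-Key Framework for Matrix Completion

### 3.1 Our Idea: Hiding Which Row Was Copied

We keep the additive low-rank mask of [1], but make it secret. We also make every ciphertext row a random multiple of a secretly chosen plaintext row, and treat columns likewise.

A secret choice among $d$ candidate rows is a vector with one nonzero in a block of length $d$. We use a block from Definition 2 as the coefficients for combining the candidates. Along $\theta$, only the chosen row survives. Orthogonally to $\theta$, the candidates blend into a Gaussian mask.

Two obstacles remain. The covariance of the blend depends on the candidates, and its singular values copy those of $M$. The real mask can depend on neither. We remove the first obstacle by choosing candidates that form a common frame. We remove the second with a mask that absorbs a Gaussian term of any strength.

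### 3.2 Proposed Encryption-Decryption Scheme

**Parameters.** Fix $\gamma\in(0,1/10)$ and put
$$\eta=\gamma/4,\qquad \alpha=1/32,\qquad \Lambda=\lceil\log^2n\rceil,\qquad N=n\Lambda,\qquad q=p/(4\Lambda^2).$$
Let $d=\lceil n^{1/5}\rceil$ in setting A and $d=\lceil n^\eta\rceil$ in settings B and C. Put
$$k=\lceil n^{2\eta}\sqrt{nd^3}\rceil,\qquad k'=\lceil kn^{-\eta}\rceil,\qquad w=k+k',\qquad m=\lceil kn^\eta\rceil .$$

**Mask.** In setting C, let $W=G_{w-1}(\sigma)$. In settings A and B, let
$$\Delta=n^{-\eta}\sqrt{m/(4N)},\qquad J=\lceil1/\eta\rceil,\qquad \lambda_g=\kappa^{-1}(1+\Delta)^{g/2}.$$
The index $g$ runs from $0$ until $J$ steps after $\lambda_g$ first reaches $2$. Draw independent $m_g$ uniformly from $\{m+1,\dots,2m\}$, and let
$$W=\sum_gG_{m_g}(\lambda_g).\tag{3}$$

**Key.** The key consists of $W$, uniformly random maps $\pi,\pi':[N]\to[n]$, and multipliers $a_s,b_t$ for $s,t\in[N]$, all independent. Each multiplier is $0$ with probability $1-\alpha$. Otherwise it is $\sqrt{x/\alpha}\,g$, with independent $x\sim\mathrm{Exp}(1)$ and $g\sim\mathcal N(0,1)$. The ciphertext is
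$$\overline M=X+W,\qquad X_{st}=a_sb_tM_{\pi(s)\pi'(t)}.\tag{4}$$
Key generation aborts if some index has more than $2\Lambda$ preimages under $\pi$ or $\pi'$. This has probability $n^{-\omega(1)}$.

**Algorithm 1** (server).
1. Collect the uploaded entries, at positions $\overline\Omega$.
2. Broadcast a matrix of minimum nuclear norm that agrees with them.

**Algorithm 2** (node $j$).
1. For each $(i,j)\in\Omega$, let $C=\pi^{-1}(i)\times\pi'^{-1}(j)$.
2. With probability $(1-(1-q)^{|C|})/p$, select a Bernoulli($q$) subset of $C$ conditioned to be nonempty. Otherwise select nothing.
3. Upload each column $t\in\pi'^{-1}(j)$ of (4), restricted to the selected cells.
4. On receiving $\widehat M$, output $(\widehat M_{st}-W_{st})/(a_sb_t)$ as $M_{ij}$, for any $s\in\pi^{-1}(i)$ and $t\in\pi'^{-1}(j)$ with $a_sb_t\ne0$.

The probability in step 2 is at most $1$ because $|C|q\le p$. Averaging over $\Omega$, each set $C$ receives exactly a Bernoulli($q$) subset. Hence
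$$\overline\Omega\text{ is Bernoulli}(q)\text{ on }[N]^2\text{ and independent of the key}.\tag{5}$$

## 4 Homomorphism Property Holds with Subquadratic Samples

**Theorem 1.** *In each of settings A, B and C, let $p\ge n^{\chi-1+\gamma}$. With probability $1-O(n^{-3})$, the ciphertext has rank at most $n^{\chi+\gamma}$, Algorithm 1 returns it, and every node recovers its column exactly.*

This theorem needs no hardness assumption. At the stated rate, the nodes hold $n^{1+\chi+\gamma}$ entries in expectation and upload a quarter as many. The proof is in Appx. B.

## 5 Computational Privacy Property Holds

**Theorem 2.** *Under Assumption 1, the scheme is private in each of settings A, B and C. The distribution $\mathrm{Sim}$ is a Bernoulli($q$) sample of the entries of $W$ in settings A and B, and of $G_w(\sigma)$ in setting C.*

In settings A and B, an encryption of $M$ is thus indistinguishable from an encryption of zero.

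**Overview.** Lemma 1 constructs the candidate rows. Lemma 2 uses them to exchange the data for Gaussian terms. Lemma 3 absorbs those terms into the mask. All three are proved in Appx. C, for sufficiently large $n$.

**Lemma 1** (Common frames). *There are a fixed matrix $\Gamma$ with $I\preceq\Gamma\preceq2I$ and a finitely supported random pair $(T,F)$, with $T\in\mathbb R^n$ and $F\succeq0$, such that:*

1. *each $T_i$ is $0$ or at least $\Lambda$, $\ \sum_iT_i\le d/2$, and $\mathbb ET_i=\alpha d/n$;*
2. *$\big\|(\alpha d)^{-1}\sum_iT_iu_iu_i^\top+F-\Gamma\big\|\le n^{-8}$;*
3. *$\Pr(F\ne0)\le n^{o(1)}/d$, and in settings B and C, $F=0$ and $\Gamma=I$.*

*The same holds for the vectors $v_j$, with a matrix $\Gamma'$.*

**Lemma 2** (Exchanging the data). *There is a list $\sigma'\in[1/\kappa,2]^r$, depending only on $M$ and equal to $\sigma$ in settings B and C, such that under Assumption 1,*
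$$X+G_{w-1}(\sigma')\ \approx_c\ G_w(\sigma').$$

**Lemma 3** (Absorption). *For the mask (3) and every $\lambda\in[1/\kappa,2]$, we have $\mathrm{TV}(W+G_1(\lambda),W)=O(1/m)$, where the constant depends only on $\gamma$.*

*Proof of Theorem 2.* By (5), it suffices to treat the full matrix $\overline M$. Setting C is Lemma 2. In settings A and B, apply Lemma 3 once for each rank-one term. Adding $G_{w-1}(\sigma')$ or $G_w(\sigma')$ then changes the law of $W$ by $O(rw/m)=o(1)$. Therefore
$$X+W\ \approx\ X+G_{w-1}(\sigma')+W\ \approx_c\ G_w(\sigma')+W\ \approx\ W,$$
where the outer steps hold in total variation. ∎

## 6 Square-Root Rank Is Necessary for Gaussian-Looking Ciphertexts

Call a scheme *entrywise* if its key determines maps $\pi,\pi':[N]\to[n]$ and arbitrary functions $f_{st}$ such that
$$\overline M_{st}=f_{st}(M_{\pi(s)\pi'(t)}).$$
We also require $M\mapsto\overline M$ to be injective on the admissible plaintexts with probability $1-o(1)$ over the key. This forces $N\ge n$. Our scheme and that of [1] are entrywise.

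**Theorem 3.** *Let $3\mid n$, and consider any entrywise scheme for setting C with $r=3$, $\mu=1$ and $\sigma=(\frac13,\frac13,\frac13)$. There is a plaintext whose completed ciphertext can be distinguished, with advantage $1-o(1)$, from every Gaussian low-rank matrix of total width at most $\bar r$:*

1. *by polynomially many exact arithmetic operations, if $\bar r(\bar r+1)/2\le N$;*
2. *by an unbounded test, if $\bar r\le N/2$.*

A generic $N\times N$ matrix of rank $\bar r$ needs at least $\bar r(2N-\bar r)$ entries to be determined. So part 1 forces $\Omega(n^{3/2})$ ciphertext entries, and the exponent in setting C is optimal among entrywise schemes with Gaussian-looking ciphertexts. Part 2 shows that such schemes cannot be statistically private at low rank. The test in part 1 is the square-code distinguisher of code-based cryptography [18]. The proof is in Appx. D.

## 7 Conclusion and Future Work

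Under Assumption 1, an ordinary completion solver can recover a worst-case incoherent matrix exactly while the server learns essentially nothing about it. The price is polynomially more samples, and for entrywise schemes with Gaussian-looking ciphertexts some such price is unavoidable.

The result establishes feasibility rather than speed. Each encrypted entry costs an inner product as long as the ciphertext rank, so we claim no saving in the nodes' work. The advantage is $o(1)$ rather than negligible. We do not treat collusion, key reuse, or a server that knows $\Omega$. It remains open whether the exponents $9/10$ and $3/4$ can be lowered, and whether Assumption 1 follows from the usual planted sparse vector conjecture.

## A Proof for Section 2

We use two standard facts [17, 20].

First, relative to $\mathcal N(0,I)$, the law $\mathcal N(0,I+z\theta\theta^\top)$ has degree-$2j$ Hermite component
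$$z^j\,\mathrm{He}_{2j}(\langle\theta,\cdot\rangle)/(2^jj!)$$
and no odd components. For two such laws, with parameters $(z,\theta)$ and $(z',\theta')$ and with $\rho=\langle\theta,\theta'\rangle$, the inner products of the components are the successive terms of the series
$$(1-zz'\rho^2)^{-1/2}.\tag{6}$$
The components depend only on moments, so this holds as a formal series for all $z,z'\ge-1$.

Second, independent uniform unit vectors in $\mathbb R^k$ satisfy
$$\mathbb E\rho^{2j}\le(2j-1)!!/k^j.\tag{7}$$

*Proof of Proposition 1.* An active vector has $z=d-1$, and an inactive vector has $z=-1$. Two independent copies of a block share their active position with probability $1/d$. With $y=\rho^2$, one block therefore contributes
$$\Phi(y)=\tfrac1d\big(1-(d-1)^2y\big)^{-\frac12}(1-y)^{-\frac{d-1}2}+\big(1-\tfrac1d\big)\big(1+(d-1)y\big)^{-1}(1-y)^{-\frac{d-2}2}.$$
The constant term is $1$. The coefficient of $y$ is $\frac{d-1}2-\frac{d-1}2=0$.

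Comparing logarithms shows that the two products are dominated coefficientwise by $(1-d^2y)^{-1/2}$ and $(1-dy)^{-2}$. So for $j\ge2$, the coefficient of $y^j$ has absolute value at most
$$d^{2j-1}+(j+1)d^j\le3d^{2j-1}.$$

The Hermite components of $\mathbb P$ of degree at most $D$ have total squared norm $\sum_{j\le D/2}[y^j]\Phi^B\cdot\mathbb E\rho^{2j}$. By (7), this is at most
$$\Big(1+\sum_{j\ge2}3d^{2j-1}(D/k)^j\Big)^B\le e^{6Bd^3D^2/k^2}.$$
Subtract the constant component and apply Cauchy–Schwarz. ∎

## B Proof for Section 4

We use Theorem 1.1 of [4]. Suppose that the column and row spaces of a fixed $N\times N$ matrix have leverage scores at most $\tau$. Then, for an absolute constant $C$, nuclear-norm minimization recovers it from a Bernoulli sample of rate $q\ge C\tau\log(2N)$ with probability at least $1-(2N)^{-3}$. The earlier bound of [3], with one more logarithm, would serve for the same exponents.

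*Proof of Theorem 1.* Let $w_0$ be the total width of $W$. In settings A and B,
$$w_0=O\big(m\log(2\kappa)/\Delta\big)\le n^{\eta+o(1)}\sqrt{mn}.$$
This is $n^{9/10+2.5\eta+o(1)}$ in A and $n^{3/4+3.25\eta+o(1)}$ in B. In setting C, $w_0\le n^{1/2+3.5\eta+o(1)}$. In all cases,
$$\sqrt n\le w_0\le n^{\chi+3.5\eta+o(1)}.$$

With probability $1-n^{-\omega(1)}$, all multipliers have absolute value at most $\Lambda$, and every plaintext row and column has a copy whose multiplier has absolute value at least $1$.

Let $A$ have rows $a_su_{\pi(s)}^\top$. Then $A^\top A\succeq nI$, so its column space has leverage scores at most $\Lambda^2\mu r/n=n^{-1+o(1)}$.

Let $K$ collect the left factors of $W$. Almost surely, the column space of $\overline M$ is that of $[A,K]$. It is the orthogonal sum of the column space of $A$ and a uniformly random $w_0$-dimensional subspace of its complement. By a chi-square tail bound, all its leverage scores are $O(w_0/N)$ with probability $1-n^{-\omega(1)}$. The row space is treated in the same way.

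Since $q\ge n^{\chi-1+4\eta-o(1)}$, the quoted theorem applies by (5). Step 4 of Algorithm 2 then inverts (4). ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 1

Put $D=r^2$, $\beta=\mu r$ and $\varphi_i=\mathrm{vec}(u_iu_i^\top)\in\mathbb R^D$. Define
$$c_0=\frac{\alpha d}n,\qquad q_0=\frac{c_0}{16\Lambda},\qquad \tau=\frac{q_0}{1000D},\qquad \nu=n^{-20}.$$

**Step 1: setting aside a few rows.** Start with $\mathcal R=[n]$, and write $A=\nu I+\sum_{i\in\mathcal R}\varphi_i\varphi_i^\top$. While some $i\in\mathcal R$ has $\varphi_i^\top A^{-1}\varphi_i>\tau$, delete it and update $A$.

Each deletion multiplies $\det A$ by less than $1-\tau$. Also $\nu^D\le\det A\le(n\beta^2+\nu)^D$. So the number of deleted rows is
$$h\le22D\log n/\tau=n^{1+o(1)}/d.$$
In settings B and C, the initial values $\varphi_i^\top A^{-1}\varphi_i$ are at most $\mu r^2/n\le\tau$, so $h=0$.

Put
$$f=\frac{4\beta h}n=o(1),\qquad c=\frac{c_0}{1-f},\qquad \Gamma=\frac1{n(1-f)}\sum_{i\in\mathcal R}u_iu_i^\top .$$
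The deleted rows contribute at most $h\beta I=(fn/4)I$ to the sum in (1). Hence $I\preceq\Gamma\preceq2I$, and $\Gamma=I$ if $h=0$.

With probability $f$, choose a deleted row $i$ uniformly and output
$$T=\frac{\alpha d}{4\beta}e_i,\qquad F=\Gamma-\frac{u_iu_i^\top}{4\beta}\succeq0.$$
This satisfies the size conditions in part 1, satisfies part 2 exactly, and gives each deleted row mean $c_0$.

Otherwise we output $F=0$ and a vector $T$ supported on $\mathcal R$. It remains to construct this vector with mean $c\mathbf 1$ and with $\sum_iT_i\varphi_i$ almost constant. Unlabelled sums below run over $\mathcal R$.

**Step 2: a linear correction.** Let $\psi_i=A^{-1/2}\varphi_i$. Then $\|\psi_i\|^2\le\tau$ and $\sum\psi_i\psi_i^\top=I-\nu A^{-1}$. Draw a Bernoulli($q_0$) set $S\subseteq\mathcal R$, and put
$$H=\sum_{i\in S}\psi_i\psi_i^\top+q_0\nu A^{-1},\qquad v_0=4\Lambda\Big(q_0\sum\psi_i-\sum_{i\in S}\psi_i\Big).$$
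We have $\mathbb E\|H-q_0I\|_F^2\le q_0\tau D$ and $\mathbb E\|v_0\|^2\le(4\Lambda)^2q_0D$. By Markov's inequality, the event
$$H\succeq\tfrac{q_0}2I,\qquad \|v_0\|\le4\Lambda\sqrt{10q_0D},\qquad |S|\le10q_0n$$
has probability at least $1/2$. Condition $S$ on this event.

For $v\in\mathbb R^D$, define $\delta(v)_i=\mathbf 1\{i\in S\}\,\psi_i^\top H^{-1}v$. This map is linear in $v$, and
$$|\delta(v)_i|\le\frac{2\sqrt\tau}{q_0}\|v\|,\qquad \Big\|\sum\delta(v)_i\varphi_i-A^{1/2}v\Big\|=\big\|q_0\nu A^{-1/2}H^{-1}v\big\|\le2\sqrt\nu\,\|v\|.\tag{8}$$

Let $Y=4\Lambda\mathbf 1_S+\delta(v_0)$. By (8), its entries on $S$ lie in $[3\Lambda,5\Lambda]$, and
$$\sum Y_i\varphi_i=\frac{c_0}4\sum\varphi_i+O(n^{-9}).\tag{9}$$
Moreover, $0\le\mathbb EY_i\le5\Lambda\cdot2q_0\le c$.

**Step 3: removing the bias.** Put $x=c\mathbf 1-\mathbb EY$, which lies in $[0,4\Lambda]^{\mathcal R}$. We round $x$ by the cube method [19]. Consider the polytope of $t\in[0,4\Lambda]^{\mathcal R}$ with
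$$\sum t_i\psi_i=\sum x_i\psi_i,\qquad \sum t_i=\sum x_i.$$
Choose a random vertex with mean $x$, independently of $S$. At most $D+1$ of its coordinates lie strictly between $0$ and $4\Lambda$. Round these to $0$ or $4\Lambda$ without bias, obtaining $T'$.

The vector $v_1=\sum(x_i-T_i')\psi_i$ has mean zero, is independent of $S$, and has norm at most $4\Lambda(D+1)\sqrt\tau$. Set
$$T=T'+Y+\delta(v_1).$$
By linearity and independence, $\mathbb ET=c\mathbf 1$. By (8), $|\delta(v_1)_i|\le\Lambda$, so every nonzero entry of $T$ is at least $2\Lambda$. Also,
$$\sum T_i\le cn+4\Lambda(D+1)+6\Lambda|S|\le6\alpha d\le d/2.$$

Finally, combine (8), (9) and the expectation of (9):
$$\sum T_i\varphi_i=\sum x_i\varphi_i+\sum Y_i\varphi_i+O(n^{-9})=c\sum\varphi_i+O(n^{-9}).$$
Dividing by $\alpha d$ gives part 2. This branch has probability $1-f$, so each row of $\mathcal R$ has overall mean $c_0$. Part 3 holds because $f=n^{o(1)}/d$. ∎

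### C.2 Proof of Lemma 2

Take a sample from Definition 2 with $B=2N$ and the chosen $d$ and $k$. These parameters lie in the range of Assumption 1. We turn the sample into an $N\times N$ matrix.

**Step 1: a supply of inactive vectors.** Append $k'$ fresh Gaussian coordinates to every vector, so that the dimension becomes $w$.

Let $L$ be a $k'\times k'$ lower triangular matrix with independent entries. Its entries below the diagonal are standard Gaussian, and $L_{ii}\ge0$ with $L_{ii}^2\sim\chi^2_{w-i}$. Create $k'$ *spare* vectors, equal to zero in the first $k$ coordinates and to the rows of $L$ in the others. Rotate all vectors by one Haar orthogonal matrix.

By Bartlett's decomposition, $k'$ independent Gaussian vectors in a space of dimension $w-1$ have the form $LE^\top$, where $E$ is an independent uniform orthonormal frame in that space.

Under $\mathbb P$, the rotated $\theta$ and the rotated new coordinate axes form a uniform orthonormal frame. So we obtain a planted sample in dimension $w$, together with spares that, given $\theta$, are independent $\mathcal N(0,I-\theta\theta^\top)$ vectors.

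Under $\mathbb Q$, the spares would be independent standard Gaussians if each $L_{ii}^2$ had one more degree of freedom. The Kullback–Leibler divergence between $\chi^2_{\ell-1}$ and $\chi^2_\ell$ is $O(1/\ell)$. By Pinsker's inequality, the total discrepancy is $O(\sqrt{k'/k})=o(1)$.

**Step 2: candidates.** For each ciphertext row $s$, independently draw $(T,F)$ from Lemma 1. For each $i$ with $T_i>0$, cut a circle of length $T_i$ at the points of a unit-rate Poisson process. Each arc becomes a candidate, with label $i$ and weight equal to its length.

Except with probability $n^{-\omega(1)}$, every circle is cut and there are at most $d$ arcs. Here we use $T_i\ge\Lambda$ and $\sum T_i\le d/2$. Pad the list with weight-zero candidates to obtain $(i_e,x_e)_{e\le d}$. The weights with label $i$ sum to $T_i$.

Each Poisson point starts one arc. Hence, given $T$, the expected number of arcs with label $i$ and length in $dx$ is $T_ie^{-x}dx$ for $x<T_i$. This differs from the measure $T_ie^{-x}dx$ on $(0,\infty)$ by total mass at most $2T_ie^{-T_i}=n^{-\omega(1)}$.

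Recall that $\mathbb ET_i=\alpha d/n$. Up to total variation $n^{-\omega(1)}$, a uniformly chosen candidate therefore has the following law, which does not depend on $M$:

> With probability $\alpha$, its label is uniform and its weight is an independent $\mathrm{Exp}(1)$ variable. Otherwise its weight is zero.

**Step 3: blending.** Let $Z_1,\dots,Z_d$ be block $s$ of the sample. Define
$$z_s=\frac1{\sqrt{\alpha d}}\sum_{e=1}^d\sqrt{x_e}\;u_{i_e}\otimes Z_e+\sum_{c=1}^r(F^{1/2})_c\otimes Z_c^0\ \in\ \mathbb R^r\otimes\mathbb R^w .$$
Here $(F^{1/2})_c$ is the $c$-th column of $F^{1/2}$, and the $Z_c^0$ are unused spares. Spares are drawn only if $F\ne0$. Define $y_t$ in the same way from the vectors $v_j$ and the other $N$ blocks. Output the matrix with entries
$$z_s^\top(\Sigma\otimes I_w)\,y_t.\tag{10}$$

No spares are needed in settings B and C. In setting A, the expected number needed is $n^{4/5+o(1)}$, while $k'\ge n^{4/5+\eta}$. So the supply runs out with probability $o(1)$.

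**Step 4: the two output laws.** Put $\Gamma_s=(\alpha d)^{-1}\sum_iT_iu_iu_i^\top+F$, using the pair drawn for row $s$.

Under $\mathbb P$, we have $z_s=\xi_s\otimes\theta+\zeta_s$, where
$$\xi_s=\sqrt{x_{e^*}/\alpha}\;g\,u_{i_{e^*}}.$$
Conditionally on $\theta$, the candidates and all the $\xi$'s, the $\zeta_s$ are independent centered Gaussians with covariances $\Gamma_s\otimes(I-\theta\theta^\top)$.

By Lemma 1, $\|\Gamma_s-\Gamma\|\le n^{-8}$. Replacing every $\Gamma_s$ by $\Gamma$, and likewise for the columns, costs $O(\sqrt{Nwr}\,n^{-8})$ in total variation. After this replacement, the $\zeta$'s are independent of the $\xi$'s.

By Step 2, the $\xi_s$ are independent and distributed as $a_su_{\pi(s)}$, up to total variation $n^{-\omega(1)}$. The same holds for the columns. So the direction $\theta$ contributes $X$ to (10).

Each of the $w-1$ orthogonal directions contributes an independent matrix
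$$K\,\Gamma^{1/2}\Sigma\,\Gamma'^{1/2}R^\top,$$
with $K,R\in\mathbb R^{N\times r}$ standard Gaussian. Let $\sigma'$ be the singular values of $\Gamma^{1/2}\Sigma\Gamma'^{1/2}$. They lie in $[1/\kappa,2]$ and equal $\sigma$ in settings B and C. By rotation invariance, each such matrix has the law of $G_1(\sigma')$. The output is thus within $o(1)$ of $X+G_{w-1}(\sigma')$.

Under $\mathbb Q$, the same argument applies to all $w$ directions. The output is within $o(1)$ of $G_w(\sigma')$.

**Step 5: circuit size.** By Carathéodory's theorem, the law in Lemma 1 can be reduced to $n+2$ atoms while preserving $\mathbb ET$ and $\Pr(F\ne0)$. These atoms and the factors of $M$ are hard-wired. All other steps take polynomial time.

The entries of the two limiting output laws have densities $O(\kappa)$. So computing with sufficiently many, polynomially many, bits changes the rounded output only with probability $o(1)$. A distinguisher for the two output laws would therefore contradict Assumption 1. ∎

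### C.3 Proof of Lemma 3

The proof combines the second-moment bound for spiked covariance matrices [20] with polynomial moment matching [21].

Choose $g$ so that $\lambda^2=\lambda_g^2(1+z)$ with $0\le z\le\Delta$. The term of (3) with weight $\lambda_g$ always has at least $m$ columns. Merge $m$ of them with the added term $G_1(\lambda)$, and rotate both factors by a common Haar matrix.

The merged term becomes $\lambda_g\widetilde K\widetilde R^\top$, where $\widetilde R\in\mathbb R^{N\times(m+1)}$ is standard Gaussian and independent of $\widetilde K$. The rows of $\widetilde K$ are drawn independently from $\mathcal N(0,I+z\theta\theta^\top)$, for one uniform unit vector $\theta\in\mathbb R^{m+1}$.

Call this law $Q_z$. The law of $W+G_1(\lambda)$ is the image of $Q_z$ under a randomized map that does not depend on $z$.

By the Hermite expansion in Appx. A,
$$\frac{dQ_z}{dQ_0}=\sum_{j\ge0}z^jF_j,$$
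where the $F_j$ are orthogonal in $L^2(Q_0)$ and do not depend on $z$. Put $z_*=\sqrt{m/(4N)}\le1/2$. By (6) and (7),
$$\sum_jz_*^{2j}\|F_j\|_2^2=\mathbb E(1-z_*^2\rho^2)^{-N/2}\le\mathbb Ee^{m\rho^2/4}\le\sqrt2 .$$
Hence $\|F_j\|_2\le2z_*^{-j}$.

Recall that $\Delta=n^{-\eta}z_*$. For every argument in $[0,2J\Delta]$, truncating the series after degree $J$ leaves an $L^1$ error of at most
$$4(2Jn^{-\eta})^{J+1}=O(1/n).$$

Now take the nodes $z_j=(1+\Delta)^j-1$ for $0\le j\le J$. They lie in $[0,2J\Delta]$ and are at least $\Delta$ apart. Their Lagrange weights $\omega_j$ at $z$ satisfy $\sum_j\omega_j=1$ and $|\omega_j|\le(2J)^J$. These weights reproduce the truncated series exactly, so
$$\Big\|Q_z-\sum_j\omega_jQ_{z_j}\Big\|_1=O(1/n).$$

The image of $Q_{z_j}$ is the law of $W+G_1(\lambda_{g+j})$. This is the mask with $m_{g+j}$ increased by one, which is within $1/m$ of $W$ in total variation. Since $\sum_j\omega_j=1$ and $m\le n$, the triangle inequality gives
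$$\mathrm{TV}(W+G_1(\lambda),W)\le O(1/n)+\sum_j|\omega_j|/m=O(1/m).\qquad∎$$

## D Proof for Section 6

*Proof of Theorem 3.* Split $[n]$ into three equal parts. Let $M$ be block diagonal with blocks $x_c\mathbf 1^\top$, where $x_1,x_2,x_3$ are independent uniform sign vectors. Every such $M$ has the required $r$, $\mu$ and $\sigma$. It is square-incoherent, because the products span the indicators of the three parts.

Fix a key for which encryption is injective. Let $I_c$ and $J_c$ be the ciphertext rows and columns mapped into part $c$. Listing these first, write
$$\overline M=\begin{pmatrix}F&B\\C&E\end{pmatrix}.$$
Only $F$ depends on $x_c$.

If the column space has no nonzero vector supported in $I_c$, then $[F,B]=T[C,E]$ for some $T$. If the row space has no nonzero vector supported in $J_c$, then $C=ET'$ for some $T'$. When both statements hold,
$$F=TET'=BE^+C.$$
Given the other two sign vectors, injectivity allows this for at most one value of $x_c$.

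So with probability at least $1-3\cdot2^{-n/3}$, each of the three parts supports a nonzero vector in the column space or in the row space. Two of these vectors belong to the same space, and they have disjoint supports. By averaging, some fixed plaintext has this property with probability $1-o(1)$ over the key.

For part 1, compute a basis $z_1,z_2,\dots$ of each space, and test whether the products $z_i\circ z_j$, $i\le j$, are linearly independent. Two nonzero vectors with disjoint supports give a nontrivial relation, since a product of two nonzero linear forms is a nonzero quadratic form. For a Gaussian subspace of dimension at most $\bar r$, the products are independent almost surely whenever $\bar r(\bar r+1)/2\le N$.

For part 2, one of the two vectors vanishes on at least $N/2$ coordinates. Almost surely, a Gaussian subspace of dimension at most $N/2$ contains no such nonzero vector. ∎
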